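# Tensor-Train Completion with Zariski-Dense Cores: Polynomial Time by Preconditioning, and a Lower Bound for Riemannian Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for completing a tensor train (TT) of order $m$ and mode size $d$ from uniformly sampled entries assume incoherence and need about $d^{m/2}$ samples. For fixed mode size and rank, we show that $m^{O(1)}$ samples and operations suffice under an algebraic condition on each core separately: the ratios of its slices generate a Zariski-dense group. The cores may be chosen adversarially from any compact set with this property. We assume no incoherence, no randomness of the tensor and no initial guess. The algorithm initializes from local averages of log-magnitudes, and then runs gradient descent with a diagonal preconditioner read from the data. On every tensor of the same class, Riemannian gradient descent needs $\exp(\Omega(\sqrt m/\log m))$ iterations from some arbitrarily accurate starting points. Both results apply to Pauli tomography of matrix product states from exact expectation values.

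**Keywords.** Tensor completion, tensor train decomposition, preconditioning, random matrix products, quantum state tomography

**AMS subject classifications.** 15A69, 15A83, 60B20, 68Q25, 90C26

## 1 Introduction

The TT format [1] stores a tensor of order $m$, mode size $d$ and rank $r$ with $O(mdr^2)$ parameters. It is therefore used when $m$ is large, as in quantum many-body systems. Completion asks for such a tensor $\mathcal T^*$ from its entries on a random sample $\Omega$. The usual formulation is
$$
\min_{\mathcal T}\ \tfrac12\sum_{x\in\Omega}\big(\mathcal T(x)-\mathcal T^*(x)\big)^2\quad\text{s.t.}\quad \operatorname{rank}_{tt}(\mathcal T)=(r,\dots,r). \tag{1.1}
$$

Riemannian optimization is a standard approach to (1.1) [2]. Cai, Li and Xia [3] proved that Riemannian gradient descent (RGD) recovers incoherent tensors from about $d^{m/2}$ entries. Spectral and semidefinite methods have the same exponent [4, 5], and [6] lowers it by changing the sampling scheme. Local guarantees for TT completion appear in [7], and an online method for tomography in [8]. At rank one, linear algebra suffices [9]. For higher rank, the published guarantees we know of for efficient recovery from uniform samples alone are exponential in $m$.

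Bian, Cai, Zhang and Zhang [10] introduced a preconditioned method (PRGD) whose metric is built from slice norms of the gradient. It is much faster than RGD in their experiments. Their theorem, however, keeps the $d^{m/2}$ sample size and does not separate the two methods. Their tomography experiment on ten qubits already uses 200 samples per degree of freedom. This raises two questions. Can high-order trains be completed at polynomial cost? Can a data-driven preconditioner be proved to help?

We answer both for fixed $d$ and $r$. Our contributions are the following.

- *Global recovery.* Every train whose interior cores lie in a compact set of Zariski-dense cores is recovered with $m^{O(1)}$ samples and operations (Theorem 4.1). The statement is worst-case over the sequence of cores.
- *A superpolynomial separation.* On each such train, RGD, and PRGD with a fixed damping parameter, converge superpolynomially slowly. This holds with any constant step and with exact line search (Theorem 4.2).
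- *Tomography.* Both theorems cover every matrix product state whose local blocks lie in a compact set avoiding an exceptional null set (Corollary 5.3).

The exponent of the polynomial depends on the compact set, and our proof does not make it explicit. The entries are assumed exact.

Several ingredients come from earlier work. Treating magnitudes by logarithms and signs by elimination over $\mathbb F_2$ is the rank-one method of [9]. The interpolation formula is that of TT-cross [11]. Lemma 4.3 adapts the arguments of Furstenberg [12], Guivarc'h–Raugi [13] and Goldsheid–Margulis [14] to factors whose laws change arbitrarily from site to site. Norm growth for such products is studied in [15, 16], whereas we need a gap between the top two singular values.

Section 2 defines the class of tensors, and Section 3 gives the algorithm. Section 4 contains the main theorems, Section 5 the applications, and Section 6 concludes.

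**Notations.** We write $[d]=\{1,\dots,d\}$, and $\sigma_i$ for singular values. The norm $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors and lists of cores. Constants $c,C>0$ and those in $O(\cdot)$ depend only on the data $(\mathbb D,K)$ of Definition 2.2. Throughout, $m$ is sufficiently large.

## 2 Problem and Preliminaries

**TT format.** Fix $r,d\ge2$. A list of cores $A=(A_1,\dots,A_m)$ defines the tensor
$$
\mathcal X(A)(x)=A_1(x_1)A_2(x_2)\cdots A_m(x_m).
$$
The slices $A_1(y)$ are row vectors, the slices $A_m(y)$ are column vectors, and the slices at the *interior* sites $1<k<m$ are real $r\times r$ matrices. For an interval $I$, the product over $I$ is $A_I(x)$.

**Gauge directions.** Replacing $A_k(y)$ by $M_{k-1}A_k(y)M_k^{-1}$, with $M_0=M_m=1$, does not change the tensor. The corresponding infinitesimal changes $A_k(y)Z_k-Z_{k-1}A_k(y)$, with $Z_0=Z_m=0$, are the *gauge directions* at $A$.

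**Definition 2.1 (Dense core).** A core $(A(1),\dots,A(d))$ with invertible slices is *dense* if the ratios $A(y)A(y')^{-1}$ and the nonzero scalars generate a Zariski-dense subgroup of $GL_r(\mathbb R)$. That is, no nonzero polynomial vanishes on this group.

The transpose of a dense core is dense, because the matrices $A(y')^{-1}A(y)$ generate a conjugate group. For $d\ge3$, almost every core is dense (Section 5).

**Definition 2.2.** Let $\mathbb D$ be a compact set of dense cores. Let $K\ge d$ be such that all their slices have singular values in $[1/K,K]$. The class $\mathbb C_m(\mathbb D,K)$ consists of the tensors $\mathcal X(A)$ such that:

- every interior core belongs to $\mathbb D$;
- each end core has at most $K$ slices, with norms in $[1/K,K]$, and the matrix formed by these slices has $\sigma_r\ge1/K$.

These tensors have TT rank $(r,\dots,r)$ and Frobenius norm at least $K^{-m}$.

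**Sampling and computation.** The sample $\Omega$ consists of $n$ independent uniform indices. We count real operations, including logarithms, exponentials and SVDs of bounded size.

**Lemma 2.3.** *Let $\mathbb V$ be the space of homogeneous polynomials of a given degree on $\mathbb R^r$, and let $0\ne\phi\in\mathbb V$. If $A_1,\dots,A_j$ are dense and $j\ge\dim\mathbb V$, then the polynomials $\phi\circ A_1(y_1)\cdots A_j(y_j)$ span $\mathbb V$.*

*Proof.* Let $\mathbb V_i$ be the span after $i$ cores. Then $\mathbb V_i\circ A_{i+1}(y)\subseteq\mathbb V_{i+1}$ for every $y$. If the dimension does not increase, all these inclusions are equalities, so $\mathbb V_i$ is invariant under the ratios of slices. By density it is invariant under $GL_r$, which acts irreducibly on $\mathbb V$. Hence $\mathbb V_i=\mathbb V$. ∎

We use two published results.

- **Kesten's theorem [17].** If the partial sums of a bounded stationary sequence tend to $-\infty$ almost surely, then its mean is negative.
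- **The $\varepsilon$-net theorem [18].** For a family of sets of VC dimension $v$, a sample of size $O(\varepsilon^{-1}(v\log(2/\varepsilon)+\log(2/\delta)))$ meets every member of measure at least $\varepsilon$, with probability at least $1-\delta$.

## 3 Methodology

### 3.1 Riemannian Gradient Descent

Let $\mathscr P_\Omega$ be the sampling operator, counted with multiplicity, and let $\mathcal G_l=\mathscr P_\Omega(\mathcal T_l-\mathcal T^*)$. RGD iterates
$$
\mathcal T_{l+1}=\operatorname{SVD}^{tt}_r(\mathcal T_l-\alpha_l\mathscr P_{\mathbb T_l}\mathcal G_l),
$$
where $\mathbb T_l$ is the tangent space at $\mathcal T_l$. PRGD [10] takes the gradient in the metric with entry weights $\prod_k(\epsilon+g_{k,x_k}^2)^{1/(2m)}$, where $g_{k,y}$ is the norm of slice $y$ of $\mathcal G_l$ in mode $k$. The step is either constant or found by exact line search in the tangent space.

### 3.2 Probe Tables and Initialization

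The algorithm uses integers $\log m\le L\le L'\le L''$, all of order $\log m$. It splits $\Omega$ into $\Omega_1$ and $\Omega_2$, of sizes $n_1$ and $n_2$.

Merge the first $k_0=L+r+1$ sites into one mode, and likewise the last $k_0$. This gives a train of order $p=m-2k_0+2$ with cores $\bar A_1,\dots,\bar A_p$ and mode sizes at most $K^{k_0}$. *Cut $j$* lies between its modes $j$ and $j+1$. The word "site" still refers to the original train.

The left and right *buffers* of a cut are the $L$ sites on either side of it. There are two exceptions: the right buffer of the first cut and the left buffer of the last cut have length $L'$. The $r$ sites just beyond a buffer form a *probe block*. All these sites are interior.

Draw a uniform index $z$, the *anchor*. Take the product of the slices of $z$ to the left of cut $j$, and let the letters of the left probe block run over $[d]^r$. The resulting rows form a matrix $U_j\in\mathbb R^{d^r\times r}$. Define $V_j\in\mathbb R^{r\times d^r}$ in the same way on the right. Scale both to norm one, and put $U_0=V_p=1$. Lemma 2.3 in degree one, compactness of $\mathbb D$ and invertibility of the buffer products give, for every $z$,
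$$
\sigma_r(U_j),\ \sigma_r(V_j)\ge e^{-O(L')}\qquad(1\le j<p). \tag{3.1}
$$

The *tables* are
$$
G_j=U_jV_j\quad(j<p),\qquad H_j=\big(U_{j-1}\bar A_j(y)V_j\big)_y\quad(j\le p). \tag{3.2}
$$
Up to a positive factor, each table lists entries $\mathcal T^*(z^w)$. Here $z^w$ is $z$ overwritten by a word $w$ on an interval $W$ of length at most $3L'$. These entries are almost never sampled, but their relative magnitudes can be estimated.

Let $W^+$ be $W$ extended by $L''$ interior sites on each side. On a side where fewer are available, extend it to the end of the train. Put $h(x)=\max\{\log|\mathcal T^*(x)|,-m^2\}$.

> **Algorithm 1 (Initialization).**
>
> 1. For each table entry $z^w$, average $h(x)$ over the $x\in\Omega_1$ that agree with $z^w$ on $W^+$. Exponentiate, and scale each table to unit Euclidean norm. Call the results $\widehat G_j,\widehat H_j$.
> 2. Let $E_j,F_j$ hold the top $r$ left and right singular vectors of $\widehat G_j$, with $E_0=E_p=F_p=\widehat G_p=1$. Set
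> $$B^\circ_j(y)=E_{j-1}^\top\widehat H_j(y)F_j\,(E_j^\top\widehat G_jF_j)^{-1}.$$
> 3. By elimination over $\mathbb F_2$, find signs $s'_j(y)$ with
> $$\textstyle\prod_js'_j(x_j)=\operatorname{sign}\big(\mathcal X(B^\circ)(x)/\mathcal T^*(x)\big)\quad\text{for all }x\in\Omega_2.$$
> 4. For one $x\in\Omega_2$, put $\widehat\gamma=|\mathcal X(B^\circ)(x)/\mathcal T^*(x)|^{1/p}$. Return $B^{0}_j(y)=s'_j(y)B^\circ_j(y)/\widehat\gamma$.

### 3.3 Data-Driven Preconditioner

Let $\mathscr W$ multiply each observed entry $x$ by $\mathcal T^*(x)^2$. Unlike the weights of [10], these do not factor over the modes. They act on the residual, and the step is taken on the cores.

> **Algorithm 2 (Preconditioned gradient descent).** For $l=0,1,\dots$, set
> $$B^{l+1}=B^l-\frac{\alpha}{n_2}\,D\mathcal X(B^l)^\top\,\mathscr W^{-1}\mathscr P_{\Omega_2}\big(\mathcal X(B^l)-\mathcal T^*\big).$$

This is constant-step gradient descent on $\frac12\|\Phi(B)\|^2$, where
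$$
\Phi(B)=n_2^{-1/2}\big(\mathcal X(B)(x)/\mathcal T^*(x)-1\big)_{x\in\Omega_2}.
$$
An iteration costs $O(n_2mr^2)$ operations and involves no trimming.

## 4 Recovery Guarantee

**Theorem 4.1.** *For every $(\mathbb D,K)$ there are constants $C,m_0$ and a choice of the algorithm's parameters with the following property. Let $m\ge m_0$, $\mathcal T^*\in\mathbb C_m(\mathbb D,K)$ and $n\ge m^C$. With probability at least $1-1/m$, Algorithms 1 and 2 satisfy*
$$
\|\mathcal X(B^l)-\mathcal T^*\|_F\le\varepsilon\|\mathcal T^*\|_F\qquad\text{for all }\varepsilon\in(0,1)\text{ and }l\ge m^C\log(2/\varepsilon).
$$
*The initialization and each iteration take at most $m^C$ operations.*

The probability is over the sample and the anchor only. Surplus samples are ignored.

**Theorem 4.2.** *For every $(\mathbb D,K)$ there are $c,C,m_0$ with the following property. Let $m\ge m_0$, $\mathcal T^*\in\mathbb C_m(\mathbb D,K)$ and $m^C\le n\le\exp(cm^{1/4})$. With probability at least $1-1/m$, the following holds for RGD and for PRGD with any fixed $\epsilon>0$, using any constant step or exact line search. Every neighborhood of $\mathcal T^*$ in the manifold contains a starting point $\mathcal T_0\neq\mathcal T^*$ such that*
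$$
\|\mathcal T_l-\mathcal T^*\|_F\ge\tfrac12\|\mathcal T_0-\mathcal T^*\|_F\qquad\text{for all }l\le\exp\big(c\sqrt m/\log n\big).
$$

### 4.1 Key Lemmas

In the next two lemmas, $P=A_1(x_1)\cdots A_t(x_t)$, where the cores are arbitrary elements of $\mathbb D$ and the letters are independent and uniform.

**Lemma 4.3 (Uniform gap).** *For every unit vector $u$,*
$$
\Pr\big[\sigma_1(P)\sigma_2(P)>e^{-ct}\|u^\top P\|^2\big]\le Ce^{-ct}.
$$
*The same holds with $\|Pu\|$ in place of $\|u^\top P\|$.*

The proof is in Appendix A. Let $\sigma_1ab^\top$ be the leading term of the SVD of $P$, chosen by a fixed rule.

**Lemma 4.4 (Splitting).** *For fixed nonzero $u,v$, with probability at least $1-Ce^{-ct}$,*
$$
u^\top Pv=(1+\theta)\,\sigma_1\,(u^\top a)(b^\top v),\qquad|\theta|\le\min\{\tfrac12,Ce^{-ct}\},
$$
*and $|u^\top Pv|\ge e^{-Ct}\|u\|\|v\|$.*

*Proof.* We may assume that $u,v$ are unit vectors and that $t$ is large. Outside the events of Lemma 4.3, $\sigma_2^2\le e^{-ct}\|u^\top P\|^2$. Since $\|u^\top P\|^2\le\sigma_1^2(u^\top a)^2+\sigma_2^2$, we get $\sigma_1|u^\top a|\ge\|u^\top P\|/2$. The same holds for $v$. Therefore
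$$
\sigma_1|u^\top a||b^\top v|\ge\frac{\|u^\top P\|\|Pv\|}{4\sigma_1}\ge\tfrac14\max\{e^{ct}\sigma_2,\ K^{-3t}\}.
$$
The remaining singular terms contribute at most $\sigma_2$ to $u^\top Pv$. ∎

Call $\widetilde A$ *admissible* if $\widetilde A_j(y)=c_jM_{j-1}\bar A_j(y)M_j^{-1}$, where $M_0=M_p=1$, $\prod_jc_j=1$, and $|c_j|^{\pm1},\|M_j^{\pm1}\|\le e^{O(L')}$. Then $\mathcal X(\widetilde A)=\mathcal T^*$. The implied constant is the one produced by the next lemma.

**Lemma 4.5 (Cores up to signs).** *Let $L/\log m$ and $L'/L$ be sufficiently large constants. Let $\eta=m^{-q}$, with $q$ any sufficiently large constant. There are $L''=O(q\log m)$ and $n_1=m^{O(q)}$ such that, with probability at least $1-1/(3m)$,*
$$
\|B^\circ_j(y)-\gamma\,s_j(y)\widetilde A_j(y)\|\le\eta\,e^{O(L')}\qquad\text{for all }j,y.
$$
*Here $\widetilde A$ is admissible, the $s_j(y)$ are signs, and $\gamma>0$ satisfies $\gamma^{\pm1}\le e^{O(L')}$. The constants in $O(L')$ do not depend on $q$.*

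**Lemma 4.6 (Conditioning).** *There are $n_2,R\le e^{O(L')}$, with $n_2\ge2mK^{2k_0}$ and $R\ge1$, such that the following holds with probability at least $1-1/(3m)$. The tensor $\mathcal T^*$ has no zero on $\Omega_2$. For every admissible $\widetilde A$ and every $B$ with $\|B-\widetilde A\|\le1/R$,*
$$
\|D\Phi(B)\|\le R,\qquad\|D^2\Phi(B)\|\le R,\qquad\|D\Phi(B)\Delta\|\ge\|\Delta\|/R,
$$
*the last for all $\Delta$ orthogonal to the gauge directions at $B$.*

**Lemma 4.7 (Heavy tails).** *Let $m\le n\le\exp(m^{1/4})$. For uniform $x$ and every real $\tau$,*
$$
\Pr\big[\log|\mathcal T^*(x)|\ge\tau+c\sqrt m/\log n\big]\ge\tfrac12\Pr\big[\log|\mathcal T^*(x)|\ge\tau\big]-3n^{-3}.
$$

These three lemmas are proved in Appendix B.

### 4.2 Proof of Theorem 4.1

Fix $L,L'$ by Lemma 4.5, and then $n_2,R$ by Lemma 4.6. The exponent $q$ is chosen last. Assume that both lemmas hold.

*Signs and scale.* Apply the derivative bound of Lemma 4.6 to the cores $s_j(y)B_j^\circ(y)/\gamma$. For $x\in\Omega_2$ this gives
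$$
\mathcal X(B^\circ)(x)/\mathcal T^*(x)=\gamma^p\prod_js_j(x_j)\,(1+\theta_x),\qquad|\theta_x|\le\eta e^{O(L')}.
$$
For large $q$, the signs $s$ therefore solve the system in Step 3. If $s'$ is any solution, then $\chi_j=s_js_j'$ satisfies $\prod_j\chi_j(x_j)=1$ on $\Omega_2$.

Put $D=K^{k_0}$. If some $\chi_j$ is nonconstant, a uniform index violates this identity with probability at least $1/D$. There are at most $2^{mD}$ sign systems, and $n_2\ge2mD^2$. So, except with probability $e^{-m}$, every $\chi_j$ is constant, and their product is one. Absorb these constants into $\widetilde A$.

Also $|\widehat\gamma/\gamma-1|\le\eta e^{O(L')}$. For a large constant $q$ we conclude that
$$
\|B^0-\widetilde A\|\le R^{-5}/4. \tag{4.1}
$$

*Contraction.* Take $\alpha=R^{-2}$. Let $B^*$ be a point of the closed set $\{B:\mathcal X(B)=\mathcal T^*\}$ nearest to $B^l$, and put $\Delta=B^l-B^*$ and $\delta_l=\|\Delta\|$. Gauge transformations preserve this set, so $\Delta$ is orthogonal to the gauge directions at $B^*$.

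Suppose that $B^l$ and $B^*$ lie in the ball of Lemma 4.6, and that $\delta_l\le R^{-4}/4$. With $J=D\Phi(B^*)$, Taylor's formula gives
$$
\|D\Phi(B^l)^\top\Phi(B^l)-J^\top J\Delta\|\le2R^2\delta_l^2.
$$
The gauge directions form the kernel of $J$. On their orthogonal complement, the eigenvalues of $\alpha J^\top J$ lie in $[R^{-4},1]$. Hence
$$
\delta_{l+1}\le(1-R^{-4})\delta_l+2\delta_l^2\le(1-R^{-4}/2)\,\delta_l.
$$
Each step has length at most $\delta_l$, so the total movement is at most $2R^4\delta_0\le1/(2R)$. By (4.1) and induction, the suppositions hold for all $l$.

On the ball, $\mathcal X$ is Lipschitz in the Frobenius norm with constant $e^{O(mL')}$. Since $\|\mathcal T^*\|_F\ge K^{-m}$, it suffices to take $l\ge CR^4(mL'+\log(1/\varepsilon))$. All of $R,n_1,n_2$ and the table sizes are polynomial in $m$. ∎

### 4.3 Proof of Theorem 4.2

Let $\mathbb T$ be the tangent space at $\mathcal T^*$. Let $\kappa$ be the condition number of $\mathscr H=\mathscr P_{\mathbb T}\mathscr P_\Omega\mathscr P_{\mathbb T}$ on $\mathbb T$. Every tangent vector has the form $D\mathcal X(\bar A)\Delta$. Lemma 4.6, applied to $n_2$ of the samples, therefore shows that $\mathscr H$ is nonsingular with probability at least $1-1/(3m)$.

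*A few samples dominate.* By Lemma 4.4, most entries are nonzero. So there is a finite $\tau$ with
$$
\Pr[\log|\mathcal T^*|>\tau]\le\frac m{4n}\le\Pr[\log|\mathcal T^*|\ge\tau].
$$
By Chernoff's bound and Lemma 4.7, two things hold with probability at least $1-2e^{-cm}$. At most $m/2$ sampled entries exceed $e^\tau$ in magnitude. At least one has magnitude $e^{\tau+c\sqrt m/\log n}$ or more.

*A flat direction.* Consider the tangent vectors
$$
\xi(x)=\mathcal T^*(x)\sum_{m/5\le k\le4m/5}\theta_k\mathbf 1[x_k=1].
$$
There are more than $m/2$ coefficients. Choose them so that $\xi$ vanishes at every sample exceeding $e^\tau$, with $\max_k|\theta_k|=|\theta_{k^*}|=1$. Then $\sum_{x\in\Omega}\xi(x)^2\le nm^2e^{2\tau}$.

We claim that $\|\xi\|_F\ge c\|\mathcal T^*\|_F$. Fix all letters outside $[k^*,k^*+t]$, where $t$ is a large constant, and let $u^\top$ and $v$ be the outer products of slices on the left and right. The squares of the corresponding entries of $\mathcal T^*$ sum to at most $C\|u\|^2\|v\|^2$. By Lemma 4.4, some word on $(k^*,k^*+t]$ gives $|\mathcal T^*|\ge c\|u\|\|v\|$ for both $x_{k^*}=1$ and $x_{k^*}=2$. The multipliers in $\xi$ at these two indices differ by one in magnitude, so one of them has $|\xi|\ge c\|u\|\|v\|/2$. Summing over the outer letters proves the claim.

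Now compare the Rayleigh quotients of $\mathcal T^*\in\mathbb T$ and $\xi$:
$$
\kappa\ge\frac{c\,e^{2c\sqrt m/\log n}}{nm^2}\ge5\exp(c'\sqrt m/\log n),
$$
provided $\log n\le c'm^{1/4}$ for a small enough $c'$.

*Iterations.* Start at $\mathcal T_0=\operatorname{SVD}_r^{tt}(\mathcal T^*+\delta\xi_0)$ with $\xi_0\in\mathbb T$, and let $\delta\to0$. The retraction error is of order $\delta^2$, by quasi-optimality of TT-SVD [1]. The PRGD metric tends to $\sqrt\epsilon$ times the Euclidean one, which only rescales the step. So over any fixed number of steps, $(\mathcal T_l-\mathcal T^*)/\delta$ tends to the solution of
$$
\xi_{l+1}=(I-\alpha_l\mathscr H)\xi_l.
$$
For line search this requires $\mathscr H\xi_l\ne0$, which holds for the choice below.

Let $\lambda_\pm$ be the extreme eigenvalues of $\mathscr H$, with unit eigenvectors $e_\pm$, and put $\rho=(\kappa-1)/(\kappa+1)$. For a constant step, one of the choices $\xi_0=e_\pm$ gives $\|\xi_l\|\ge\rho^l$. For line search, take the classical worst case $\xi_0=e_-/\lambda_-+e_+/\lambda_+$. Then every step equals $2/(\lambda_-+\lambda_+)$, and $\|\xi_l\|=\rho^l\|\xi_0\|$. Finally, $\rho^l\ge3/5$ for $l\le\kappa/5$. ∎

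## 5 Applications

### 5.1 Verifying Density

**Proposition 5.1.** *Suppose that the group in Definition 2.1 contains $g_1$ and $g_2$, each with multiplicatively independent complex eigenvalues. Suppose also that some spectral projector of $g_2$ has no zero entry in an eigenbasis of $g_1$. Then the core is dense.*

*Proof.* The powers of $g_i$ are Zariski dense in the complex torus that is diagonal in its eigenbasis. So, in the eigenbasis of $g_1$, the Lie algebra of the complex Zariski closure contains all diagonal matrices and a matrix with no zero entry. Commutators with diagonal matrices isolate each off-diagonal matrix unit. The Lie algebra is therefore $\mathfrak{gl}_r(\mathbb C)$. ∎

The hypothesis holds for almost every pair of matrices. Taking $g_1=A(2)A(1)^{-1}$ and $g_2=A(3)A(1)^{-1}$ shows that almost every core is dense when $d\ge3$.

**Remark 5.2.** A merged block of cores with invertible slices is dense as soon as one of them is, since its group contains a conjugate of that core's group. Thus one core from $\mathbb D$ in each block of a fixed length is enough. The others may come from any compact set of cores with invertible slices.

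### 5.2 Quantum State Tomography

Let $\psi$ be a matrix product state of qubits with bond dimension $s\ge2$. As in [10], its Pauli expectation values form a real train of rank at most $r=s^2$. A site with matrices $Q_0,Q_1\in\mathbb C^{s\times s}$ has slices
$$
Y(\sigma)=\sum_{i,j}\sigma(j,i)\,Q_i\otimes\overline{Q_j},\qquad\sigma\in\{I,\sigma_x,\sigma_y,\sigma_z\},
$$
acting on Hermitian matrices. Group the interior qubits in pairs, so that $d=16$. At each end, group a fixed number of qubits, at least $\log_2s$.

**Corollary 5.3.** *There is a Lebesgue-null set of blocks such that, for every compact set of blocks avoiding it, Theorems 4.1 and 4.2 hold for the Pauli tensors of all states built from that compact set. In particular, each such state is recovered in polynomial time from polynomially many exact, uniformly sampled Pauli expectation values.*

*Proof.* Almost everywhere, $Q_0$ is invertible and $Z=Q_1Q_0^{-1}=S\operatorname{diag}(\zeta)S^{-1}$. The four matrices $Y(\sigma)(Q_0\otimes\overline{Q_0})^{-1}$ are diagonal in the basis $S\otimes\bar S$. Up to unit factors, their eigenvalues are $1\pm\zeta_i\bar\zeta_j$ and $\zeta_i\pm\bar\zeta_j$. So all slices are invertible almost everywhere.

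Use primes for the second qubit of a pair. The group of the pair contains
$$
g_1=Y(\sigma_z)Y(I)^{-1},\qquad g_2=Y(I)\,Y'(\sigma_z)Y'(I)^{-1}\,Y(I)^{-1}.
$$
The eigenvalues of $g_1$ are $(1-\zeta_i\bar\zeta_j)/(1+\zeta_i\bar\zeta_j)$. The numerators and denominators are pairwise nonproportional irreducible polynomials in $\zeta,\bar\zeta$. These eigenvalues are therefore multiplicatively independent almost everywhere, and so are those of $g_2$.

The transition matrix between the two eigenbases is $\operatorname{diag}(1+\zeta_i\bar\zeta_j)(N\otimes\bar N)$, where $N=S^{-1}Q_0S'$. Almost everywhere, neither $N$ nor $N^{-1}$ has a zero entry. Proposition 5.1 then applies.

An end block is a matrix $M$ with $s$ columns, and its slices are the Hermitian matrices $M^*\sigma M$ over Pauli strings $\sigma$. Almost everywhere these are nonzero and span all Hermitian matrices. Compactness supplies $K$. ∎

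## 6 Conclusion

For fixed mode size and rank, a site-by-site algebraic condition makes TT completion polynomial in the order. Under the same condition, a few large entries dominate the least-squares loss, and RGD is superpolynomially slow. Dividing each residual by the observed value restores polynomial conditioning.

Three limits remain. The exponent is not explicit and may grow as $\mathbb D$ approaches non-dense cores. The method uses small entries to relative accuracy, so nothing is claimed for additive or shot noise. Theorem 4.2 does not cover second-order methods, or PRGD with a damping parameter that varies between iterations.

## Appendix A. Proof of Lemma 4.3

A *chain* is a sequence of cores $A_1,A_2,\ldots\in\mathbb D$ together with probability measures $\nu_0,\nu_1,\dots$ on the projective space of $\mathbb R^r$ such that
$$
\nu_{k-1}=\frac1d\sum_yA_k(y)\nu_k.
$$
Matrices act on measures by push-forward. The set of chains is compact and invariant under the shift. By compactness, every sequence of cores extends to a chain.

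**Step 1: no measure in a chain charges a proper subspace.** Suppose otherwise, and let $e<r$ be the least dimension of a subspace charged in any chain. Let $\beta$ be the largest mass of an $e$-dimensional subspace in any chain. It is attained by upper semicontinuity.

Distinct $e$-dimensional subspaces meet in null sets, so each measure has at most $1/\beta$ of them with mass $\beta$. Choose a chain for which this family $\mathbb S_0$, taken for $\nu_0$, is as large as possible. Let $\mathbb S_1$ be the corresponding family for $\nu_1$.

Maximality of $\beta$ gives $A_1(y)^{-1}\mathbb S_0\subseteq\mathbb S_1$ for every $y$. Maximality of $|\mathbb S_0|$ makes each inclusion an equality. So the ratios of slices preserve the finite family $\mathbb S_0$, which contradicts density.

It follows that $M\nu$ is defined for every nonzero matrix $M$ and every chain measure $\nu$, and is jointly continuous in them. It is carried by $\operatorname{range}M$ and charges no smaller subspace.

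**Step 2: limits of products.** Call $M\ne0$ *rigid* if, for some chain,
$$
MA_1(y_1)\cdots A_j(y_j)\nu_j=M\nu_0\qquad\text{for all }j\text{ and all words }y.
$$
Fix a chain, and let $P_t$ be its random product. For continuous $\phi$, the sequence $X_t=\int\phi\,d(P_t\nu_t)$ is a bounded martingale. Hence $P_t\nu_t$ converges almost surely to a measure $\nu_\infty$ with $\mathbb E\nu_\infty=\nu_0$.

Moreover, $\sum_t\mathbb E(X_{t+j}-X_t)^2<\infty$ for each $j$, and each word of length $j$ has probability $d^{-j}$. So almost surely, for all $j$ and $y$,
$$
P_tA_{t+1}(y_1)\cdots A_{t+j}(y_j)\nu_{t+j}\longrightarrow\nu_\infty.
$$
Pass to subsequences along which the shifted chains converge. This shows that, almost surely, every limit point $M$ of $P_t/\|P_t\|$ is rigid, and that $\nu_\infty=M\nu$ for some chain measure $\nu$.

**Step 3: rigid matrices have rank one.** Take a rigid $M$ of largest rank, with its chain, and put $\mu=M\nu_0$.

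The linear maps of $\operatorname{range}M$ with determinant $\pm1$ that preserve $\mu$ form a compact group. Otherwise a normalized limit of such maps would be nonzero and singular and would preserve $\mu$, contradicting Step 1. Let $\phi$ be a positive definite quadratic form on $\operatorname{range}M$ invariant under this group.

Take $j=r^2$ and consider the maps $\pi=MA_1(y_1)\cdots A_j(y_j)$. By Lemma 2.3, the forms $\phi\circ\pi$ span all quadratic forms on $\mathbb R^r$.

Apply Step 2 to the chain shifted by $j$. This gives a rigid limit $M'$ of its normalized products, along a subsequence on which the measures tend to some $\nu'$. By the choice of $M$, we have $\operatorname{rank}M'\le\operatorname{rank}M$.

Whenever $\pi M'\ne0$, rigidity of $M$ and continuity give $\pi M'\nu'=\mu$. Such a $\pi$ maps $\operatorname{range}M'$ onto $\operatorname{range}M$, and hence bijectively. The spanning property shows that at least one such $\pi$ exists.

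Any two of these bijections differ by a map preserving $\mu$. So the restrictions of all the forms $\phi\circ\pi$ to $\operatorname{range}M'$ are proportional. They also span all quadratic forms on that space. It is therefore one-dimensional, and $\operatorname{rank}M=1$.

Consequently $\nu_\infty$ is a point mass, at a random direction $v$ with law $\nu_0$. For a fixed $u\neq0$, Step 1 gives $u^\top v\ne0$ almost surely. Thus, for every sequence of cores,
$$
\sigma_1(P_t)\sigma_2(P_t)/\|u^\top P_t\|^2\longrightarrow0\quad\text{almost surely}. \tag{A.1}
$$

**Step 4: a uniform rate.** Consider the Markov chain whose state is a sequence in $\mathbb D^{\mathbb N}$, a unit vector $u\in\mathbb R^r$ and a unit vector $\omega\in\wedge^2\mathbb R^r$. One step applies a uniformly chosen transposed slice of the first core to $u$ and $\omega$, normalizes them, and shifts the sequence. This is a Feller chain on a compact space. The quantity
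$$
S_t=\log\|(\wedge^2P_t^\top)\omega\|-2\log\|P_t^\top u\|
$$
is a sum of bounded continuous increments along it. By (A.1), $S_t\to-\infty$ almost surely from every state. By Kesten's theorem, the mean increment is negative under every stationary measure.

Hence there is a $t_0$ with $\mathbb ES_{t_0}<0$ from every state. Otherwise, a limit of averaged occupation measures would be stationary with nonnegative mean increment. By compactness, $\mathbb ES_{t_0}\le-c$ uniformly.

Azuma's inequality on blocks of length $t_0$ now gives $\Pr[S_t>-ct]\le Ce^{-ct}$. Since $\sigma_1\sigma_2=\|\wedge^2P_t\|$, a union bound over a basis of $\wedge^2\mathbb R^r$ proves the first claim. Transposing the cores proves the second. ∎

## Appendix B. Proofs of Lemmas 4.5–4.7

### B.1 Proof of Lemma 4.5

*Signs in the tables.* Up to a positive factor, an entry of an interior table $H_j$ is $u^\top P\bar A_j(y)P'v$. Here $P$ is the anchor's product over the left buffer of cut $j-1$, and $P'$ is its product over the right buffer of cut $j$.

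Apply Lemma 4.4 to $P$, and then to $P'$ with left vector $\bar A_j(y)^\top b$. In each case the two vectors are independent of the product between them. The sign of the entry is then
$$
\operatorname{sign}(u^\top a)\cdot\operatorname{sign}\big(b^\top\bar A_j(y)a'\big)\cdot\operatorname{sign}(b'^\top v).
$$
The first factor depends only on the row of $U_{j-1}$, and the last only on the column of $V_j$. The same row and column factors occur in the tables $G_j$. They also occur in $H_1$ and $H_p$, where we split only at the buffer of length $L'$.

The total failure probability is at most $Cme^{-cL}+e^{O(L)-cL'}\le m^{-2}$. After changing the signs of rows of the $U_j$ and columns of the $V_j$, the entrywise absolute values satisfy
$$
|G_j|=\pm U_jV_j,\qquad|H_j(y)|=\pm U_{j-1}\bar A_j(y)V_j, \tag{B.1}
$$
with one sign for each matrix.

*Magnitudes.* Fix a table, with interval $W$. Let $x$ agree with $z$ on $W^+$ and be independent and uniform elsewhere. Apply Lemma 4.4 to each block of $L''$ sites added to $W$. There is at least one such block.

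Up to a factor $1+O(e^{-cL''})$, this writes $\mathcal T^*(x^w)$ as a product of two terms. One does not depend on $w$, and the other does not depend on the letters outside $W^+$. The same holds for $z^w$. Take a union bound over the words on $W$. Except with probability $\delta=e^{O(L')-cL''}$, the truncation in $h$ is inactive at all these indices, and
$$
h(x^w)-h(x^{w'})=h(z^w)-h(z^{w'})+O(\delta)\qquad\text{for all }w,w'.
$$

By Markov's inequality, for all but a $\sqrt\delta$ fraction of anchors, the conditional failure probability given $z$ is at most $\sqrt\delta$. Since $|h|\le m^2$, for these anchors
$$
\mathbb E[h(x^w)\mid z]=\log|\mathcal T^*(z^w)|+c_W+O(m^2\sqrt\delta),
$$
where $c_W$ does not depend on $w$. Choose $L''=O(q\log m)$ so that $m^3\sqrt\delta\le\eta$, and take a union bound over the tables.

A sample agrees with $z^w$ on $W^+$ with probability at least $K^{-|W^+|}=m^{-O(q)}$. By the Chernoff and Hoeffding bounds, $n_1=m^{O(q)}$ samples estimate all these conditional means within $\eta$, except with probability $m^{-2}$. Thus $\widehat G_j$ and $\widehat H_j$ are within $O(\eta)$ of the normalized tables (B.1).

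*Interpolation.* By (3.1), the normalizing factors lie between $e^{-O(L')}$ and $e^{O(L')}$, and $\sigma_r(G_j)\ge e^{-O(L')}$. For large $q$, Weyl's inequality gives the same lower bound for $\sigma_r(E_j^\top\widehat G_jF_j)$ and $\sigma_r(E_j^\top U_jV_jF_j)$.

So $M_j=E_j^\top U_j$ satisfies $\|M_j^{\pm1}\|\le e^{O(L')}$. In Step 2 of Algorithm 1, replace the estimated tables by the exact normalized ones, keeping $E_j$ and $F_j$. This changes $B_j^\circ(y)$ by at most $\eta e^{O(L')}$ and produces
$$
\pm\gamma_jM_{j-1}\bar A_j(y)M_j^{-1},\qquad \gamma_j>0,\quad\gamma_j^{\pm1}\le e^{O(L')}.
$$
Let $\gamma$ be the geometric mean of the $\gamma_j$, and put $c_j=\gamma_j/\gamma$. ∎

### B.2 Proof of Lemma 4.6

An admissible representation is obtained from $\bar A$ by a linear change of variables that preserves $\mathcal X$. This map and its inverse have norm at most $e^{O(L')}$. We first work at $\bar A$.

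*Lower bound.* Let $\Delta$ be a unit vector orthogonal to the gauge directions, and let $\xi=D\mathcal X(\bar A)\Delta$. Put
$$
\mathbb S_\Delta=\{x:|\xi(x)|>\mu|\mathcal T^*(x)|\}.
$$
We claim that for a suitable $\mu=e^{-O(L')}$, every anchor has a table index in $\mathbb S_\Delta$.

Suppose that some anchor has none. Differentiate (3.2) in the direction $\Delta$, keeping the normalizing scalars fixed. All derivatives of the tables then have norm at most $\mu e^{O(L')}$. Using pseudoinverses, put $Z_j=U_j^+\dot U_j$ and $Z_j'=\dot V_jV_j^+$, with $Z_0=Z_p=Z'_p=0$. By (3.1),
$$
\|Z_j+Z_j'\|\le\mu e^{O(L')},\qquad\|\Delta_j(y)+Z_{j-1}\bar A_j(y)+\bar A_j(y)Z'_j\|\le\mu e^{O(L')}.
$$
So $\Delta$ is within $\mu e^{O(L')}$ of a gauge direction. This is impossible for a small enough $\mu=e^{-O(L')}$, which proves the claim.

There are $e^{O(L')}$ table entries. Each overwrites at most $3L'$ sites of the uniform anchor with fixed letters, so its law has density at most $K^{3L'}$. The claim therefore gives $\Pr[\mathbb S_\Delta]\ge e^{-O(L')}$.

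Each $\mathbb S_\Delta$ is a union of two half-spaces in a fixed feature space of dimension $e^{O(L')}$. So this family has VC dimension $e^{O(L')}$. By the $\varepsilon$-net theorem, $n_2=e^{O(L')}$ samples meet all its members, except with probability $m^{-2}$. We may also require $n_2\ge2mK^{2k_0}$. Provided the sampled entries are nonzero, which is shown next, we get $\|D\Phi(\bar A)\Delta\|\ge\mu/\sqrt{n_2}$.

*Upper bounds.* Except with probability $m^{-2}$, every $x\in\Omega_2$ and all adjacent intervals $I,I'$ satisfy
$$
\|A_{I\cup I'}(x)\|\ge e^{-O(L')}\|A_I(x)\|\|A_{I'}(x)\|. \tag{B.2}
$$
To see this, choose $t=O(L')$ with $Cn_2m^3e^{-ct}\le m^{-2}$.

If one of the intervals contains $t$ interior sites, let $P$ be the product over those next to the common boundary, and write $A_{I\cup I'}=UPV$. Lemma 4.4, applied to leading singular vectors of $U$ and $V$, gives $\|UPV\|\ge e^{-Ct}\|U\|\|V\|$. Since $\|P\|\le K^t$, this implies (B.2).

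Otherwise $I\cup I'$ has at most $2t$ sites and contains at most one end site. Then (B.2) follows from invertibility of the slices.

In particular, $\mathcal T^*(x)\ne0$ on $\Omega_2$. Expand $\mathcal X(\bar A+\Delta)(x)/\mathcal T^*(x)$ multilinearly. For the term with $\Delta_j$ in the modes $j\in S$, apply (B.2) before and after each such mode. As $\|\bar A_j(y)\|\ge K^{-k_0}$, this term is at most $\prod_{j\in S}\Lambda\|\Delta_j\|$ in magnitude, where $\Lambda=e^{O(L')}$. So on the ball $\|\Delta\|\le1/(m\Lambda)$,
$$
\|D\Phi\|\le3m\Lambda,\qquad\|D^2\Phi\|\le3m^2\Lambda^2.
$$

*Nearby points.* Let $N$ be the number of core parameters minus $(p-1)r^2$. We have shown that $\sigma_N(D\Phi(\bar A))\ge e^{-O(L')}$. The change of variables and Weyl's inequality extend this, together with the upper bounds, to a ball of radius $e^{-O(L')}$ about any admissible $\widetilde A$.

On a small enough ball of this kind, the first core has rank $r$ and the interior slices are invertible. Solving successively for $Z_1,Z_2,\dots$ shows that the gauge directions have dimension $(p-1)r^2$. They lie in the kernel of $D\Phi$, and so they equal it. The lemma follows with a sufficiently large $R=e^{O(L')}$. ∎

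### B.3 Proof of Lemma 4.7

*Two different magnitudes.* Fix $2r^3$ cores of $\mathbb D$ and unit vectors $a,b$. Let $f(w)=b^\top A(w)a$, where $A(w)$ is the product of slices along the word $w$. By Lemma 2.3 in degree three, the middle unfolding of the entrywise cube $f^3$ has rank $\binom{r+2}3>r$. So $f^3$ is not a multiple of $f$, and $|f|$ takes two different nonzero values. By compactness there is a uniform $c_1>0$ such that some words $w^\pm$ satisfy
$$
|f(w^+)|\ge e^{c_1}|f(w^-)|>0. \tag{B.3}
$$

*Approximate independence.* In the interior of the train, alternate $J+1$ buffers of length $\lceil C\log n\rceil$ with $J\ge cm/\log n$ *free blocks* of length $2r^3$. Apply Lemma 4.4 to the buffers from left to right. Except with probability $n^{-3}$, the value $\log|\mathcal T^*(x)|$ is within $1$ of
$$
Y=Y_0+\sum_{j=1}^J\log|b_{j-1}^\top A(w_j)a_j|.
$$
Here $w_j$ is the word in free block $j$, and $Y_0,a_j,b_j$ depend only on the other letters.

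Condition on those other letters, which determine words $w_j^\pm$ as in (B.3). Condition also on the set of $j$ with $w_j\in\{w_j^+,w_j^-\}$, and on the remaining words. Except with probability $n^{-3}$, this set has size $N\ge cm/\log n$. The randomness that is left consists of $N$ independent fair signs.

*Shifting the tail.* Let $\pi_k(\tau)$ be the probability that $Y\ge\tau$, given that exactly $k$ signs are positive. Turning $t$ uniformly chosen negative signs positive raises $Y$ by at least $c_1t$. Hence
$$
\pi_{k+t}(\tau+c_1t)\ge\pi_k(\tau).
$$
Take $t=\lfloor c_2\sqrt m/\log n\rfloor$ with $c_2$ small. For $|k-N/2|\le2\sqrt{N\log n}$,
$$
\binom N{k+t}\Big/\binom Nk\ge1-Ct\sqrt{(\log n)/N}\ge\tfrac12.
$$
The other values of $k$ have total probability at most $n^{-3}$. Summing over $k$ and removing the conditioning gives
$$
\Pr[Y\ge\tau+c_1t]\ge\tfrac12\Pr[Y\ge\tau]-n^{-3}.
$$
Apply this at $\tau-1$ and return from $Y$ to $\log|\mathcal T^*|$. Since $c_1t-2\ge c\sqrt m/\log n$, the lemma follows. ∎
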